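\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\tH}{\tau_{\rm H}}

\begin{document}

\title{\bf Differentially Private Randomized Experiments With Untrusted Dice and Cheating Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally private randomized experiment, participants roll a die to decide whether to answer truthfully. They may suspect that the die is rigged, and the investigator may suspect that they ignore it. In the ordinary local model with small privacy loss $\epsilon$, cheaters can bias a treatment effect by order $1/\epsilon$ times as much as in a non-private trial. We remove this amplification without computational assumptions and without trusting the die's probabilities. We assume that rolls are independent and unseen by the investigator, that participants cannot inspect a die except by rolling it, and that cheater status is fixed before rolling. For binary outcomes and cheaters who are held to the prescribed $m$ rolls but are otherwise arbitrary, we find the smallest large-sample amplification over all interactive designs that are $\epsilon$-differentially private for every die. It equals $\max\{1,\coth(\epsilon/2)/\kappa_m\}$, where $\kappa_m=\sum_k\binom mk k^m/m!$. Whenever $e^\epsilon$ is rational, a one-bit design has no amplification and the full efficiency of Warner's randomized response. For $\epsilon=\log 6$, two rolls of a six-sided die suffice. If cheaters can instead roll each die $M$ times, then under $(\epsilon,\delta)$-privacy with fixed $\epsilon$ and fixed small $\delta>0$, order $\sqrt M$ honest rolls are necessary and sufficient to keep the amplification near one. This last design also handles categorical outcomes.
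\end{abstract}

\section{Introduction}

\subsection{Motivation: Distrust on Both Sides of a Private Experiment}

\citet{KK} asked how to run a randomized control trial (RCT) whose outcome is too sensitive to collect. In their design, each participant privately rolls a die supplied by the investigator, and the roll decides whether the participant gives the true outcome or a forced answer. This form of randomized response \citep{Warner} is locally differentially private. They observed that a participant who believes the die to be rigged may ignore the instructions. They called such participants cheaters, and sought to estimate the average treatment effect (ATE) among non-cheaters while placing few restrictions on what cheaters report. Following \citet{CD}, they used different dice in two random halves of the sample to estimate the proportion $\lambda$ of cheaters.

Two problems remain. First, the participant's suspicion is not answered, since privacy holds only if the die is as advertised. Second, the correction does not cover all the cheaters it is meant to cover. Suppose that each forced answer has probability $r$, non-cheaters have mean outcome $\mu$, and cheaters report $1$ with probability $c$, independently of everything else. The mean report is $f(r)=(1-\lambda)\{r+(1-2r)\mu\}+\lambda c$, and the formula for $\lambda$ in their Theorem 2 evaluates to
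\[
1-\frac{(1-2r')f(r)-(1-2r)f(r')}{r-r'}=\lambda(1-2c).
\]
For $\lambda>0$, this is correct only if $c=0$.

The two problems pull in opposite directions. If the die's probabilities are public, cheaters can exploit them. If they are secret, the participant cannot tell whether the die protects anything. This paper determines when both problems can be solved at once.

\subsection{Review of Existing Approaches to Cheating in Randomized Response}

Cheaters can always lie about their outcomes, which causes bias of order $\lambda$ with or without privacy; see \citet{LBY} for this type of contamination. Local privacy gives them more power. \citet{CSU} proved that every non-interactive local protocol for a binary mean can be biased by order $\lambda/\epsilon$, for $\lambda\le\epsilon\le1$. For a distribution on $K$ categories, the $\ell_1$ error is larger by another factor of $\sqrt K$, up to a logarithm.

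One way around this barrier is cryptography. \citet{AJL} enforce correct randomization under a computational assumption, and also give a quantum protocol with weaker guarantees. \citet{Verity} obtain error of order $\lambda+1/(\epsilon\sqrt n)$, up to logarithms, with homomorphic encryption and zero-knowledge proofs. The lighter protocols of \citet{SIH} allow selective dropout and retain an error of order $\lambda\sqrt K/\epsilon$.

Another way is special equipment, such as tamper-evident envelopes \citep{MN} or a physical noisy channel whose behavior both parties accept \citep{Plinko}. The closest models to ours are unfair and elastic noisy channels \citep{DKS,KMS}. There, a dishonest party can alter the noise level, but only within known bounds. We assume no such bounds: a die may even be deterministic.

\subsection{Our Contributions}

The following design illustrates the main idea. With probability $6/7$, the investigator hands over a fair six-sided die. Otherwise, she hands over one that is loaded to always show the same, randomly chosen face. The participant is told:
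\begin{quote}
Roll twice. If the rolls differ, tell the truth. If they match, lie with probability $6/7$, using your own source of randomness.
\end{quote}
The investigator reverses the answer if she used a loaded die.

Any six-sided die produces a match with probability between $1/6$ and $1$. Hence the probability of a lie is between $1/7$ and $6/7$, and the privacy loss is at most $\log6$ however the die is rigged. Also, a participant who sees a match is equally likely to hold a fair die or a loaded one. Whatever this participant says is turned into a fair coin toss, so the noise cannot be bypassed.

We develop this idea into three results, under the assumptions in Section \ref{sec:setup}.
\begin{enumerate}
\item For binary outcomes, rational $e^\epsilon$, and cheaters who are held to the prescribed number of rolls, there is a design that is private for every die and gives cheaters no more influence than in a non-private RCT. Without cheaters, it is at least as informative as every other $\epsilon$-private design (Theorems \ref{thm:mask}--\ref{thm:minimax}).
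\item Under the same roll limit, we find the exact large-sample minimax error for every $\epsilon$, $\lambda$ and number of rolls, over all interactive designs (Theorem \ref{thm:minimax}). One roll is of no help. As $\epsilon\to0$, order $\log(1/\epsilon)$ rolls are necessary and sufficient to remove the amplification.
\item If cheaters can roll each die $M$ times, order $\sqrt M$ honest rolls are necessary and sufficient under approximate privacy. For $K$ categories, the design has $\ell_1$ error of order $\lambda+K/(\epsilon\sqrt n)$ when $\epsilon\le1$ and $\lambda\le1/2$, so the factor $\sqrt K/\epsilon$ on $\lambda$ disappears (Theorem \ref{thm:extra}).
\end{enumerate}

Several tools are borrowed. Simulating a prescribed coin from one of unknown bias goes back to \citet{vN}. We use the classical polarization formula, whose connection with signed mixtures of i.i.d.\ laws is developed by \citet{Janson}. The design for the third result uses interactive hashing \citep{NOVY} as in bounded-storage oblivious transfer \citep{CCM}, parity amplification \citep{CK}, and a Hadamard encoding \citep{ASZ}. Quadratic gaps between honest and dishonest effort are familiar from \citet{Merkle}.

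\section{Setup, Review, and Definition of Rigged Dice}\label{sec:setup}

\subsection{Review: Notation and Randomized Response}

Participant $i=1,\ldots,n$ has potential outcomes $Y_i(0),Y_i(1)$, treatment $A_i\in\{0,1\}$, and an unobserved cheater status $C_i\in\{0,1\}$. Outcomes are binary except in Theorem \ref{thm:extra}(b). The estimand is the ATE among non-cheaters, $\tH=E[Y_i(1)-Y_i(0)\mid C_i=0]$.
\begin{itemize}
\item[(A1)] Sampling: The triples $(Y_i(0),Y_i(1),C_i)$ are i.i.d., $Y_i=Y_i(A_i)$, and $\Pr(C_i=1)=\lambda<1$.
\item[(A2)] Randomization: The $A_i$ are independent fair coins. They, and all other randomness in the design, are independent of the triples.
\end{itemize}
We treat $\lambda$ as a known sensitivity parameter. An upper bound suffices, because cheaters are free to follow the instructions and relabeling a random share of non-cheaters does not change $\tH$.

Write $V_i=2Y_i-1$ and, for $\epsilon>0$,
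\[
\eta=\tanh(\epsilon/2)=\frac{e^\epsilon-1}{e^\epsilon+1}.
\]
\emph{Warner's response} equals $V_i$ with probability $(1+\eta)/2$ and $-V_i$ otherwise.

\subsection{Privatizing Responses With Dice That May Be Rigged}

A \emph{die} is a probability distribution on a finite set of faces. In a \emph{design}, the investigator secretly chooses some dice for each participant and hands them over. The participant rolls each die a prescribed number of times, $m$ times in total. The two then hold a conversation of bounded length with finite message sets. Both have their own private randomness. The investigator may interleave conversations and adapt to everything she has seen, including the treatments.
\begin{itemize}
\item[(A3)] Rolls: Given the dice, all rolls are independent draws from their respective dice and are unseen by the investigator. Participants learn about her secret choices only through rolls and messages.
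\end{itemize}
For example, a die can be an opaque bag of numbered balls, which the participant shakes and draws from with replacement. An unexpected number is read as face $1$.

\begin{definition}[Privacy against rigging]\label{def:dp}
A design is \emph{$(\epsilon,\delta)$-private} if, for \emph{every} choice of dice and every behavior of the investigator, the transcript $\Pi$ of a non-cheater's conversation satisfies
\[
\Pr\nolimits_y(\Pi\in\mathcal B)\le e^\epsilon\Pr\nolimits_{y'}(\Pi\in\mathcal B)+\delta
\]
for all outcomes $y,y'$ and sets $\mathcal B$. It is \emph{$\epsilon$-private} if $\delta=0$.
\end{definition}
\noindent The ordinary local model is the case with no dice.

\subsection{Cheaters and Roll Limits}

Cheaters know the design and may send any messages. They may collude, and may use the treatments, potential outcomes and rolls of all participants. A missing message is replaced by a default, so dropout is a form of cheating. We consider two limits on their access to the dice.
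\begin{itemize}
\item[(A4)] Common roll limit: Cheaters roll each die at most the prescribed number of times.
\item[(A4$'$)] Extra rolls: Cheaters may roll each die up to $M$ times.
\end{itemize}
Assumption (A4) holds if the investigator can count draws without seeing them. The study of \citet{KK} also imposed a limit, of one roll.

The \emph{risk} of a design and an estimator $\widehat\tau$ is the supremum of $E|\widehat\tau-\tH|$ over populations and cheaters' strategies, with the investigator following the design.

\section{Masked Randomized Controlled Trials}

\subsection{Protocol}

The example in the introduction works because of two properties.

\begin{definition}[Mask]
A \emph{mask of strength} $\rho\in(0,1]$ consists of a random choice of dice together with a secret sign $S\in\{-1,1\}$, and a rule by which the participant draws a sign $\sigma$ from the rolls $X$, such that:
\begin{itemize}
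\item[(M1)] For every choice $p$ of dice, $|E_p[\sigma]|\le\rho$.
\item[(M2)] Under the prescribed random choice, there is an event $\mathcal E$ of probability $\rho$, determined by $X$, on which $S=\sigma=1$. Off $\mathcal E$, the sign $S$ is fair given $X$.
\end{itemize}
\end{definition}

Define
\begin{equation}\label{eq:kappa}
\kappa_m=\frac1{m!}\sum_{k=1}^m\binom mk k^m .
\end{equation}
The first values are $1,\,3,\,9,\,85/3,\,275/3$, and $2^{m-1}\le\kappa_m\le15^{m-1}$ by Lemma \ref{lem:kappa}. All proofs are in the supplementary materials.

\begin{theorem}[Existence of Masks]\label{thm:mask}
Under (A3), there are masks of the following strengths:
\begin{itemize}
\item[(a)] $(s-1)/(s+1)$, using two rolls of a die with $s\ge2$ faces;
\item[(b)] $1/\kappa_m$, using $m$ rolls of a die with $m$ faces;
\item[(c)] any rational number in $(0,1)$, using finitely many dice, each rolled twice.
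\end{itemize}
\end{theorem}

The mask in (b) is as follows. The investigator picks a nonempty set $T\subseteq\{1,\ldots,m\}$ with probability proportional to $|T|^m$. She hands over the uniform die on $T$ and sets $S=(-1)^{m-|T|}$. Let $c_1,\ldots,c_m$ solve the triangular system
\begin{equation}\label{eq:tri}
\sum_{j=1}^k c_j\,\frac{k(k-1)\cdots(k-j+1)}{k^j}=(-1)^{m-k},\qquad k=1,\ldots,m.
\end{equation}
Let $D_j(X)$ be the fraction of the $\binom mj$ sets of $j$ rolls that show $j$ different faces. The participant draws $\sigma$ with mean $g(X)/\kappa_m$, where $g=\sum_jc_jD_j$.

Given a mask of strength $\rho\ge\eta$, put $w=\rho/\eta$. A \emph{masked RCT} takes three steps, independently for each participant.
\begin{enumerate}
\item The investigator assigns $A_i$, draws the dice and $S_i$, and hands over the dice.
\item The participant rolls, draws $\sigma_i$ and an independent sign $\xi_i$ with mean $1/w$, and reports $\widetilde V_i=V_i\sigma_i\xi_i$.
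\item The investigator records $Z_i=S_i\widetilde V_i$.
\end{enumerate}

\subsection{Differential Privacy Guarantee}

\begin{theorem}[Privacy of a Masked RCT]\label{thm:dp}
Under (A3), a masked RCT is $\epsilon$-private in the sense of Definition \ref{def:dp}. If the investigator follows the protocol, a non-cheater's $Z_i$ is distributed exactly as Warner's response.
\end{theorem}
\noindent The first statement does not depend on the investigator's honesty. The second says that an honest investigator uses the whole privacy budget.

\subsection{Difference-in-Means Estimator of the ATE}

We estimate $\tH$ by
\[
\widehat\tau_{\rm H}=\frac1{n\eta(1-\lambda)}\sum_{i=1}^n(2A_i-1)Z_i .
\]

\begin{theorem}[Finite-Sample Properties of $\widehat\tau_{\rm H}$]\label{thm:est}
In a masked RCT under (A1)--(A4), for every strategy of the cheaters,
\[
E|\widehat\tau_{\rm H}-\tH|\le\frac1{1-\lambda}\left(\lambda w+\frac1{\eta\sqrt n}\right).
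\]
Also, for $\alpha\in(0,1)$, the interval
\[
\widehat\tau_{\rm H}\pm\frac1{1-\lambda}\left(\lambda w+\frac1\eta\sqrt{\frac{2\log(2/\alpha)}n}\right)
\]
covers $\tH$ with probability at least $1-\alpha$.
\end{theorem}
\noindent We call $w$ the \emph{amplification}. It is $1/\eta$ for ordinary randomized response and $1$ for a non-private RCT. If $e^\epsilon$ is rational, so is $\eta$, and Theorem \ref{thm:mask}(c) gives $w=1$.

\subsection{Cost of Data Privacy With $m$ Rolls}

Let $R_n(m)$ be the infimum of the risk over all estimators and all $\epsilon$-private designs with at most $m$ rolls per participant. These designs may use any number of dice, faces and rounds of interaction.

\begin{theorem}[Exact Minimax Amplification]\label{thm:minimax}
Assume (A1)--(A4). For $m\ge1$, let
\[
w_m=\max\left\{1,\frac1{\eta\kappa_m}\right\},\qquad
\theta_m=\min\left\{1,\frac{\lambda w_m}{1-\lambda}\right\}.
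\]
\begin{itemize}
\item[(a)] For every $n$,
\[
\max\left\{\theta_m,\ \min\left(\frac14,\frac1{8\eta\sqrt n}\right)\right\}\le R_n(m)\le\theta_m+\frac{15}{(1-\lambda)\eta\sqrt n}.
\]
In particular, $R_n(m)\to\theta_m$ as $n\to\infty$.
\item[(b)] If everyone follows the instructions, the investigator's data from any $\epsilon$-private design can be simulated from the treatments and Warner's responses.
\end{itemize}
\end{theorem}
\noindent Since $\kappa_1=1$, every one-roll design that is private against rigging suffers the full amplification $1/\eta$. Each further roll at least halves the optimal amplification until it reaches $1$, which happens exactly when $\kappa_m\ge1/\eta$. Part (b) and Theorem \ref{thm:dp} show that a masked RCT at level $\epsilon$ loses no information when nobody cheats.

\subsection{Extra Rolls and Categorical Outcomes}

Masks rely on the roll limit. The next result allows cheaters to roll far more often than non-cheaters.

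\begin{theorem}[Square-Root Law for Extra Rolls]\label{thm:extra}
Assume (A1)--(A3) and (A4$'$).
\begin{itemize}
\item[(a)] For binary outcomes, every $(\epsilon,\delta)$-private design with $m\le M$ rolls has risk at least
\[
\min\left\{1,\ \frac{\lambda}{1-\lambda}\cdot\frac1{\eta+\delta+m^2/M}\right\}
\]
for every $n$ and every estimator.
\item[(b)] Let outcomes lie in $\{0,1\}^d$, put $K=2^d$, and let $\mu_a$ be the law of $Y_i(a)$ among non-cheaters. Let $0<\gamma\le1$ and $0<\delta\le\gamma/4$, and set
\[
r=d+2\lceil\log_2(1/\eta)\rceil,\qquad J=r\lceil\log_2(2r/\delta)\rceil .
\]
There is an $(\epsilon,\delta)$-private design with $m\le c_0J^{3/2}\log(J/\delta)\sqrt{M/\gamma}$ rolls, for a universal constant $c_0$, and there are estimators such that, for every strategy of the cheaters,
\[
E\|\widehat\mu_a-\mu_a\|_1\le\frac1{1-\lambda}\left((1+\gamma)\lambda+\frac{6K}{\eta\sqrt n}\right),\qquad a=0,1.
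\]
When $d=1$, the same bound holds for the risk of estimating $\tH$.
\end{itemize}
\end{theorem}
\noindent Fix $\epsilon,\delta,\gamma$ as in (b) with $(1+\gamma)(\eta+\delta)<1$, and suppose $0<(1+\gamma)\lambda<1-\lambda$. By (a), amplification at most $1+\gamma$ requires $m^2\ge M\{(1+\gamma)^{-1}-\eta-\delta\}$. Together with (b), the least number of rolls that achieves it is of order $\sqrt M$ as $M\to\infty$.

\section{Illustration at Several Privacy Levels}

Table \ref{tab} evaluates Theorems \ref{thm:est} and \ref{thm:minimax} with $5\%$ cheaters. The first row is close to the nominal level $\epsilon=2$ in the study of \citet{KK}. In the last row, no one-roll design has a smaller worst-case error than reporting zero without collecting data.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\epsilon$ & Faces & Rolls & Best one-roll design & Masked RCT\\
\midrule
$\log6\approx1.79$ & 6 & 2 & 0.074 & 0.053\\
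$\log3\approx1.10$ & 3 & 2 & 0.105 & 0.053\\
$\log2\approx0.69$ & 2 & 2 & 0.158 & 0.053\\
$\log(5/4)\approx0.22$ & 3 & 3 & 0.474 & 0.053\\
$\log(44/41)\approx0.07$ & 4 & 4 & 1.000 & 0.053\\
\bottomrule
\end{tabular}
\caption{Large-Sample Risk Under (A1)--(A4) With $\lambda=0.05$. Faces and rolls refer to the mask. The value for a non-private RCT is $0.053$.}\label{tab}
\end{table}

In the fourth row, the bag holds one, two or three balls, with probabilities $1/18$, $4/9$ and $1/2$. They carry distinct random numbers from $\{1,2,3\}$. The participant draws three times with replacement, and tells the truth with probability $1$ if all draws differ, $11/27$ if exactly two agree, and $5/9$ if all agree. The investigator reverses the answer if the bag held two balls.

\section{Conclusion and Discussion}

We showed that a participant need not trust the probabilities of a die in order to be protected by it, and that the same die can stop cheaters from exploiting the privacy noise. Repeated rolls make this possible, and under a common roll limit we found exactly how many are needed.

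The results have three limitations. First, the participant must still trust that rolls are independent and unobserved. A die simulated on the investigator's server does not offer this by itself. Some such assumption is necessary: arbitrarily dependent rolls are one roll of a larger die, to which Theorem \ref{thm:minimax} applies with $m=1$. Second, $\lambda$ counts everyone who would deviate after some roll, and it is supplied rather than estimated. The residual error $\lambda/(1-\lambda)$ comes from lying about the outcome and cannot be removed. Third, Theorem \ref{thm:extra}(b) requires $\delta>0$ and is too elaborate to run by hand. We do not know whether the square-root law holds for $\delta=0$.

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem \ref{thm:mask}}

\begin{lemma}[Polarization]\label{lem:pol}
Let $h$ be a symmetric function of $m$ rolls of one die, with values in a vector space. For a sequence of faces $x$ and nonempty $T\subseteq\{1,\ldots,m\}$, let $p(x,T)$ be the empirical law of $(x_j)_{j\in T}$. Then
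\[
h(x)=\frac1{m!}\sum_T(-1)^{m-|T|}|T|^m\,E_{p(x,T)}[h].
\]
The absolute values of the coefficients sum to $\kappa_m$.
\end{lemma}
\begin{proof}
The term $|T|^mE_{p(x,T)}[h]$ is the sum of $h(x_{\phi(1)},\ldots,x_{\phi(m)})$ over all maps $\phi$ into $T$. Inclusion--exclusion retains only the $m!$ bijections.
\end{proof}

\paragraph{Part (a).} Let $\rho=(s-1)/(s+1)$. With probability $s/(s+1)$, use a fair die and $S=1$. Otherwise use a point mass at a uniform face and $S=-1$. Let $\mathcal E$ be the event that the rolls differ, so $\Pr(\mathcal E)=\rho$. Each particular match occurs jointly with each value of $S$ with probability $1/\{s(s+1)\}$. Set $\sigma=1$ on $\mathcal E$, and off $\mathcal E$ set $\sigma=-1$ with probability $s/(s+1)$. Then (M2) holds. For any die $p$,
\[
E_p[\sigma]=1-\frac{2s}{s+1}\sum_jp_j^2\in[-\rho,\rho],
\]
because $1/s\le\sum_jp_j^2\le1$.

\paragraph{Part (b).} Let $G(p)=E_p[g]$. Since $E_p[D_j]$ is $j!$ times the $j$th elementary symmetric polynomial of $p$, the function $G$ is symmetric and affine in each coordinate. By \eqref{eq:tri}, it equals $(-1)^{m-k}$ at a uniform law on $k$ faces.

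Take a maximizer of $G$ on the simplex with smallest support, and suppose that it has unequal positive coordinates $p_i,p_j$. With their sum and all other coordinates fixed, $G$ is an affine function of $p_ip_j$. If the slope is positive, equalizing $p_i$ and $p_j$ increases $G$. Otherwise, merging them shrinks the support without decreasing $G$. Both are impossible, so the maximizer is uniform on its support. The same argument applies to $-G$. Hence $|G|\le1$.

Lemma \ref{lem:pol} now gives $|g|\le\kappa_m$, so $\sigma$ is well defined, and $|E_p[\sigma]|=|G(p)|/\kappa_m\le1/\kappa_m$. This is (M1). Let $\mathcal E$ be the event that all $m$ faces appear. For such $x$, we have $G(p(x,T))=(-1)^{m-|T|}$, so Lemma \ref{lem:pol} gives $g(x)=\kappa_m$ and $\sigma=1$.

Finally, $\Pr(T,X=x)=1/(m!\kappa_m)$ for each set $T$ containing the faces in $x$. Given $X$, the set $T$ is therefore uniform among the supersets of the observed faces. Its parity is fair if some face is missing. Otherwise $|T|=m$ and $S=1$. There are $m!$ sequences in $\mathcal E$, so $\Pr(\mathcal E)=1/\kappa_m$. This is (M2).

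\paragraph{Part (c).} Run two masks independently, and set $S=S'S''$, $\sigma=\sigma'\sigma''$ and $\mathcal E=\mathcal E'\cap\mathcal E''$. For fixed dice, $\sigma'$ and $\sigma''$ are independent. Given the rolls, $S'$ and $S''$ are independent, and off $\mathcal E$ one of them is fair. Thus strengths multiply. A rational $a/b\in(0,1)$ equals $\prod_{j=a}^{b-1}j/(j+1)$, and the factor $j/(j+1)$ is given by (a) with $s=2j+1$. \qed

\section{Proofs of Theorems \ref{thm:dp} and \ref{thm:est}}

\paragraph{Theorem \ref{thm:dp}.} For any dice, $|E_p[\sigma\xi]|\le\rho/w=\eta$. Each report thus has probability between $(1-\eta)/2$ and $(1+\eta)/2$ under either outcome, and the ratio of these bounds is $e^\epsilon$. Under the prescribed dice, (M2) gives $E[S\sigma]=\rho$. So $S\sigma\xi$ is a sign with mean $\eta$, independent of the treatment and potential outcomes. \qed

\paragraph{Theorem \ref{thm:est}.} Let $B_i$ indicate that $C_i=1$ and $\mathcal E_i$ occurs, and let $U_i=(1-B_i)(2A_i-1)Z_i$. Condition on all treatments, potential outcomes, cheater statuses, rolls, and participants' private or shared randomness. This fixes all reports. The $S_i$ remain independent, and are fair off $\mathcal E_i$.

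Consequently, $U_i$ is an independent fair sign off $\mathcal E_i$. On $\mathcal E_i$, it equals $(1-C_i)(2A_i-1)V_i\xi_i$. This conditional law does not involve the cheaters' reports. Hence the pairs $(U_i,B_i)$ are i.i.d.\ for every strategy, with
\[
E[U_i]=\rho(1-\lambda)\tH/w=\eta(1-\lambda)\tH,\qquad E[B_i]=\lambda\rho .
\]
The variables $U_i\pm B_i$ are signs, and $U_i-B_i\le(2A_i-1)Z_i\le U_i+B_i$. If $\Delta_\pm$ denote their centered sample means, then
\[
\eta(1-\lambda)|\widehat\tau_{\rm H}-\tH|\le\lambda\rho+\max(\Delta_+,-\Delta_-).
\]
The positive parts of $\Delta_+$ and $-\Delta_-$ each have mean at most $1/(2\sqrt n)$. By Hoeffding's inequality, each exceeds $t>0$ with probability at most $e^{-nt^2/2}$. Both claims follow. \qed

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:extra}(a)}

\subsection{Growth of $\kappa_m$}

\begin{lemma}\label{lem:kappa}
For positive integers $m,a,b$, we have $2\kappa_m\le\kappa_{m+1}\le15\kappa_m$ and $\kappa_a\kappa_b\le\kappa_{a+b}$.
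\end{lemma}
\begin{proof}
Shifting the index in \eqref{eq:kappa} gives $m!\,\kappa_{m+1}=\sum_{j=0}^m\binom mj(j+1)^m$. The lower bound follows from $(j+1)^m\ge2j^m$ for $j\le m$. The terms with $j\ge m/2$ make up at least half of the sum and satisfy $(j+1)^m\le e^2j^m$. Since $2e^2<15$, the upper bound follows.

Next, write
\[
\kappa_a\kappa_b=\sum_{j}\ \sum_{k+l=j}\frac{k^kl^l}{k!\,l!}\cdot\frac{k^{a-k}\,l^{b-l}}{(a-k)!\,(b-l)!},
\]
with $1\le k\le a$ and $1\le l\le b$. Fix $j$ and put $t=a+b-j$. The first factor is at most $j^j/j!$ by the binomial theorem. The second equals $(j^t/t!)\Pr(N_k=a-k)$, where $N_k$ counts how many of $t$ independent uniform variables on $[0,1]$ lie below $k/j$. Since $N_k+k$ is strictly increasing in $k$, these events are disjoint. The inner sum is thus at most $j^{a+b}/(j!\,t!)$, the $j$th term of $\kappa_{a+b}$.
\end{proof}

\subsection{An Attack on Interactive Designs}

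A history $h$ is an initial segment of a conversation. Represent a participant's strategy by the probability $\pi(h)$ of sending the participant's messages in $h$, when the investigator sends hers. Then $\pi\ge0$, $\pi(\emptyset)=1$, and
\begin{equation}\label{eq:flow}
\pi(h)=\begin{cases}\sum_z\pi(hz)&\text{if the participant speaks next,}\\ \pi(hz)\text{ for every }z&\text{if the investigator speaks next.}\end{cases}
\end{equation}
Conversely, any such function is a strategy: send $z$ with probability $\pi(hz)/\pi(h)$.

For a real function $f$ satisfying \eqref{eq:flow}, let $\|f\|$ be the maximum, over deterministic investigators, of the sum of $|f|$ over the complete transcripts consistent with that investigator. This is a norm. For two strategies, $\|\pi-\pi'\|/2$ is the largest total variation distance between their transcript laws. The next lemma is a classical counterpart of the duality for strategy norms in \citet{Gutoski}.

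\begin{lemma}\label{lem:dom}
If $f$ satisfies \eqref{eq:flow}, $f(\emptyset)=0$ and $\|f\|\le1$, there is a strategy $\pi$ such that $\pi+f$ and $\pi-f$ are strategies.
\end{lemma}
\begin{proof}
Let $v=|f|$ on complete transcripts. Going backwards, set $v(h)=\sum_zv(hz)$ when the participant speaks and $v(h)=\max_zv(hz)$ otherwise. Then $v\ge|f|$ and $v(\emptyset)=\|f\|\le1$. Now construct $\pi\ge v$ forwards from $\pi(\emptyset)=1$. At the investigator's turns, copy the value. At the participant's turns, give each $hz$ the value $v(hz)$, and add the surplus $\pi(h)-v(h)$ to one of them. Then $\pi\pm f\ge0$, and both functions satisfy \eqref{eq:flow}.
\end{proof}

Fix a participant. Write the honest strategy for rolls $x$ and outcome sign $V$ as $\bar\pi_x+Vb_x$. For dice $p$, write $\bar\pi_p=E_p[\bar\pi_X]$ and $b_p=E_p[b_X]$. Under $(\epsilon,\delta)$-privacy,
\begin{equation}\label{eq:norms}
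\|b_x\|\le1\ \text{ for all }x,\qquad \|b_p\|\le\eta+\delta\ \text{ for all }p.
\end{equation}
The first bound holds because $b_x$ is half the difference of two strategies. For the second, let $\Delta$ be the total variation distance between the two transcript laws. Add the privacy inequality for a maximizing event to the reverse inequality for its complement. This gives $1+\Delta\le e^\epsilon(1-\Delta)+2\delta$, so $\Delta\le\eta+\delta$.

\begin{lemma}\label{lem:attack}
Suppose that every cheater can compute from the available rolls $X^*$ a convex combination $f_{X^*}$ of the functions $b_x$, such that $E_p[f_{X^*}]=b_p$ for all $p$, and $\|f_{X^*}\|\le1/w$ always. Then every estimator has risk at least $\theta=\min\{1,\lambda w/(1-\lambda)\}$.
\end{lemma}
\begin{proof}
Assume $\lambda>0$ and let $t=(1-\lambda)\theta/\lambda\le w$. By Lemma \ref{lem:dom}, there are strategies $\pi^*_{X^*}\pm tf_{X^*}$. Consider two populations indexed by $\chi=\pm1$. Non-cheaters have $E[2Y_i(a)-1\mid C_i=0]=\chi(2a-1)\theta$, so $\tH=\chi\theta$. Cheaters in arm $a$ independently play $\pi^*_{X^*}-\chi(2a-1)tf_{X^*}$. The average strategy of a participant in arm $a$ with dice $p$ is
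\[
(1-\lambda)\{\bar\pi_p+\chi(2a-1)\theta b_p\}+\lambda\{E_p[\pi^*_{X^*}]-\chi(2a-1)tb_p\},
\]
which does not depend on $\chi$.

The likelihood of the investigator's whole record is a product of factors for her own choices and one factor per participant. The latter is this average strategy, evaluated at that participant's transcript. The record therefore has the same law in both populations, whose values of $\tH$ differ by $2\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Error due to cheaters.} Suppose die $l$ is rolled $m_l$ times, with $\sum_lm_l\le m$. Let $f_x$ be the average of $b$ over all reorderings of the rolls of each die in $x$. Then $E_p[f_X]=b_p$ and $\|f_x\|\le1$. Apply Lemma \ref{lem:pol} to each die in turn. This writes $f_x$ as a linear combination of functions $b_p$, with absolute coefficients summing to $\prod_l\kappa_{m_l}$. By Lemma \ref{lem:kappa}, this product is at most $\kappa_m$. The dice that occur here need not be ones the investigator would use, but Definition \ref{def:dp} covers them. So \eqref{eq:norms} gives $\|f_x\|\le\min(1,\eta\kappa_m)=1/w_m$, and Lemma \ref{lem:attack} gives $R_n(m)\ge\theta_m$.

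\paragraph{Part (b).} We use the decomposition of \citet{KOV}. Every complete transcript is consistent with some deterministic investigator. Hence $\epsilon$-privacy implies $|b_p|\le\eta\bar\pi_p$ on complete transcripts, and $\bar\pi_p\pm b_p/\eta$ are strategies. If $W$ is Warner's response, then playing $\bar\pi_p+Wb_p/\eta$ is, on average, playing $\bar\pi_p+Vb_p$. The investigator knows $p$, so she can simulate each conversation from $W_i$.

\paragraph{Sampling error.} Let everyone follow the instructions, with $C_i$ independent of the potential outcomes. Take $E[2Y_i(a)-1]=\pm(2a-1)t$, where $t=\min\{1/2,1/(4\eta\sqrt n)\}$. By (b), it suffices to consider the data $(A_i,W_i)$. The signs $(2A_i-1)W_i$ are independent of the treatments and have mean $\pm\eta t$. The Kullback--Leibler divergence between the two laws is
\[
n\eta t\log\frac{1+\eta t}{1-\eta t}\le4n\eta^2t^2\le\frac14.
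\]
By Pinsker's inequality, their total variation distance is below $1/2$. The two-point bound gives risk at least $t/2$.

\paragraph{Upper bound.} If $\theta_m=1$, estimate $\tH$ by zero. Assume $\theta_m<1$. If $\eta\kappa_m\le1$, apply Theorems \ref{thm:dp} and \ref{thm:est} to the mask of strength $1/\kappa_m$, for which $w=w_m$. If $\eta\kappa_m>1$, let $m'\le m$ be the least integer with $\eta\kappa_{m'}\ge1$. Then $m'\ge2$, and $\eta'=1/\kappa_{m'}$ lies in $(\eta/15,\eta]$ by Lemma \ref{lem:kappa}. Apply the same theorems with $\eta'$ in place of $\eta$ and $w=1$. \qed

\subsection{Proof of Theorem \ref{thm:extra}(a)}

The cheater rolls each die $M$ times. For die $l$, select an ordered sample of $m_l$ of these rolls without replacement, and let $f_{X^*}$ be the average of $b$ over such selections. Then $E_p[f_{X^*}]=b_p$. Selecting with replacement would instead give $b_{\widehat p}$, where $\widehat p$ denotes the empirical dice. As in \citet{DF}, the two selection laws differ in total variation by at most $\sum_l\binom{m_l}2/M\le m^2/(2M)$. By \eqref{eq:norms}, $\|f_{X^*}\|\le\eta+\delta+m^2/M$. Now apply Lemma \ref{lem:attack}. \qed

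\section{Proof of Theorem \ref{thm:extra}(b)}

\subsection{The Design}

Sums of bits are modulo $2$. Let $k=\lceil\log_2(1/\eta)\rceil\ge1$ and $L=\lceil\log_2(2r/\delta)\rceil$, so $r=d+2k$ and $J=rL$. Split $\{1,\ldots,J\}$ into $r$ blocks of size $L$. Let $N$ be the least power of two with $N\ge192JM/\gamma$.

For $q\in\{0,1\}^r$, let $q'$ be its first $d$ coordinates and $q''$ its last $2k$. Define $Q(q'')=\sum_{j=1}^kq''_{2j-1}q''_{2j}$. We have
\begin{equation}\label{eq:bent}
u''\cdot q''+Q(q'')+Q(u'')=\sum_{j=1}^k(q''_{2j-1}+u''_{2j})(q''_{2j}+u''_{2j-1}).
\end{equation}
If one of $u'',q''$ is fixed and the other is uniform, then $-1$ raised to this expression has mean $2^{-k}$.

We use one external result. There is a test that uses $O(\sqrt N)$ independent samples and distinguishes, with error probabilities at most $1/3$, the uniform law on $\{1,\ldots,N\}$ from every law at $\ell_1$ distance more than $1/2$ from it \citep{DGPP}. Majority vote reduces both errors to $\delta/J$ with $O(\sqrt N\log(J/\delta))$ samples.

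The following steps are carried out independently for each participant.
\begin{enumerate}
\item \emph{Dice.} The investigator draws independent uniform tables $F_j:\{1,\ldots,N\}\to\{0,1\}$, $j\le J$. Die $j$ shows $(I,F_j(I))$ for a uniform index $I$.
\item \emph{Audit.} The participant tests the indices of each die for uniformity, and stops if any test rejects. Otherwise, the participant makes one fresh roll $(I_j,\beta_j)$ of each die.
\item \emph{Halving games.} For $j=1,\ldots,J$ in turn, start from $\{1,\ldots,N\}$. The investigator splits the current set uniformly at random into equal halves, and the participant names the half containing $I_j$. This continues until two indices $i_{j0}<i_{j1}$ remain. Let $\omega_j\in\{0,1\}$ be the position of $I_j$ in this pair.
\item \emph{Hints.} The investigator draws a uniform $u\in\{0,1\}^r$. For each $j$ in block $l$, she announces $e_j=u_l+F_j(i_{j0})+F_j(i_{j1})$.
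\item \emph{Report.} Summing over $j$ in block $l$, the participant computes $q_l=\sum_j\omega_j$ and $v_l=\sum_j(\beta_j+\omega_je_j)$. The report is
\[
o=Y+q',\qquad z=Q(q'')+\sum_lv_l .
\]
\end{enumerate}
The number of rolls is $O(J\sqrt N\log(J/\delta))$, as claimed.

Let $p_0\le\delta$ be the known probability that a non-cheater stops with the prescribed dice. Let $t_l=\sum_jF_j(i_{j0})$, summed over block $l$. The investigator forms the score
\[
\psi(y)=\frac{2^k}{1-p_0}\,(-1)^{z+\sum_lt_l+u'\cdot(o+y)+Q(u'')},\qquad y\in\{0,1\}^d,
\]
with $\psi=0$ if the participant stopped. Note that $|\psi(y)|\le8/(3\eta)$.

For a non-cheater, $\beta_j+\omega_je_j=F_j(i_{j0})+\omega_ju_l$, so $v_l=t_l+u_lq_l$. The exponent in $\psi(y)$ is then $u'\cdot(Y+y)$ plus the expression \eqref{eq:bent}. Since $u$ is independent of $q$, $Y$ and the audit,
\begin{equation}\label{eq:unb}
E[\psi(y)\mid Y]=\mathbf 1(Y=y).
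\end{equation}

\subsection{Privacy}

Fix arbitrary dice on $\{1,\ldots,N\}\times\{0,1\}$, with index laws $P_j$. By conditioning on the investigator's randomness, assume that she is deterministic. Stopping does not depend on $Y$. If some $P_j$ is farther than $1/2$ from uniform, the participant continues with probability at most $\delta$, and privacy holds. So assume that all are within $1/2$, and condition on continuing.

Let $H$ be the transcript through step 4; its law does not depend on $Y$. Given the earlier games, the investigator's strategy in game $j$ partitions the indices into pairs, and the game reveals exactly the pair containing $I_j$. Given $H$, the fresh rolls are therefore independent, each conditioned on its own pair. The quantity $\zeta_j=|E[(-1)^{\omega_j}\mid H]|$ is determined by the first $j$ games, and
\[
E[\zeta_j\mid\text{earlier games}]=\sum_{\text{pairs }\{i,i'\}}|P_j(i)-P_j(i')|\le\frac12 .
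\]
Now $|E[(-1)^{q_l}\mid H]|$ is the product of the $\zeta_j$ in block $l$, and so has mean at most $2^{-L}$.

Given $H$, the pairs $(q_l,v_l)$ are independent. We can thus write $v_l=h_l(q_l)$ for random maps $h_l:\{0,1\}\to\{0,1\}$ that are conditionally independent of $q$. To do so, draw $h_l(0)$ and $h_l(1)$ from the two conditional laws of $v_l$, choosing arbitrarily if one is undefined. Replacing $q$ by an independent uniform vector changes the law of $(H,h,q)$ by at most $\Delta=r2^{-L-1}$ in total variation.

Make this replacement and condition on $(H,h)$. Every map of one bit is affine, so $\sum_lv_l=\nu_0+\nu\cdot q$ for some bit $\nu_0$ and vector $\nu$. Then $o$ is uniform and independent of $q''$, and
\[
z=\nu_0+\nu'\cdot(o+Y)+\{\nu''\cdot q''+Q(q'')\}.
\]
By \eqref{eq:bent}, the bit in braces takes its two values with probabilities $(1\pm2^{-k})/2$. Likelihood ratios between outcomes are thus at most $(1+2^{-k})/(1-2^{-k})\le\min(e^\epsilon,3)$. Undoing the replacement adds at most $4\Delta\le\delta$ to the privacy inequality.

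\subsection{Influence of a Cheater}

Give the cheater all $M$ rolls of every die in advance. Call game $j$ \emph{bad} if both final indices appeared among the rolls of die $j$.

\begin{lemma}\label{lem:hash}
Given everything before it, a game is bad with probability at most $48M/N$, whichever halves the cheater names.
\end{lemma}
\begin{proof}
Let $n_t$ count the previously seen indices that remain after $t$ splits, so $n_0\le M$. The number falling in the first half of the next split is hypergeometric, with mean $n_t/2$ and variance at most $n_t/4$. The count in either half is at most $n_t/2$ plus the absolute deviation of this variable. With $x_t=(E[n_t^2])^{1/2}$, Minkowski's inequality gives
\[
x_{t+1}\le\frac{x_t+\sqrt{x_t}}2,\qquad\text{so}\qquad\sqrt{x_{t+1}}\le\frac{\sqrt{x_t}+1/2}{\sqrt2}.
\]
Hence $\sqrt{x_t}\le\sqrt{M/2^t}+1.21$. At $t_0=\lceil\log_2M\rceil$, we get $E[n_{t_0}^2]\le2.21^4<24$, so on average at most $12$ pairs of seen indices remain. Each further split keeps a given pair together with probability below $1/2$. There are $\log_2N-1-t_0$ further splits. Thus a pair survives with probability at most $24\cdot2^{t_0}/N\le48M/N$.
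\end{proof}

Let $\mathcal F$ contain all participants' characteristics, treatments, rolls and randomness, and all messages. Given $\mathcal F$, the unseen table entries and the vectors $u$ are uniform subject to the linear equations given by the hints. They are independent across blocks and participants.

Fix a cheater who does not stop, and call a block bad if it contains a bad game. In a bad block, $u_l$ is known. In any other block, each hint involves its own unseen entry, so $u_l$ is uniform. If some game ends with two unseen indices, the corresponding $t_l$ is uniform and independent of $u$ and of the other blocks. In that case $E[\psi\mid\mathcal F]=0$. Otherwise, each $t_l$ is a known affine function of $u_l$, and
\[
\psi(y)=\pm\frac{2^k}{1-p_0}\,(-1)^{u'\cdot(y+y^*)}\,(-1)^{u''\cdot q^*+Q(u'')},
\]
where the sign, $y^*$ and $q^*$ are determined by $\mathcal F$.

The last two factors are conditionally independent. The first has nonzero mean only if $y$ agrees with $y^*$ outside the bad blocks. The mean of the second is a product of $k$ terms, one for each pair of blocks. A term has absolute value $1/2$ if neither block is bad, and at most $1$ otherwise. If $b$ is the number of bad games, it follows that $\|E[\psi\mid\mathcal F]\|_1\le2^b/(1-p_0)$. By Lemma \ref{lem:hash}, conditionally on all treatments and cheater statuses,
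\begin{equation}\label{eq:infl}
E\big\|E[\psi\mid\mathcal F]\big\|_1\le\frac{(1+48M/N)^J}{1-p_0}\le\frac{e^{\gamma/4}}{1-\gamma/4}\le1+\gamma .
\end{equation}

\subsection{Estimation}

Let
\[
\widehat\mu_a=\frac2{n(1-\lambda)}\sum_{i=1}^n\mathbf 1(A_i=a)\,\psi_i .
\]
The terms $\mathbf 1(A_i=a,C_i=0)\psi_i$ are i.i.d., and by \eqref{eq:unb} their contribution to $\widehat\mu_a$ has mean $\mu_a$. The cheaters' scores are independent given $\mathcal F$. By \eqref{eq:infl}, their conditional means contribute at most $(1+\gamma)\lambda/(1-\lambda)$ in expected $\ell_1$ norm. Bounding each coordinate by its standard deviation, the two centered parts together contribute at most
\[
\frac{8K}{3\eta}\cdot\frac{\sqrt{2(1-\lambda)}+\sqrt{2\lambda}}{(1-\lambda)\sqrt n}\le\frac{6K}{(1-\lambda)\eta\sqrt n}.
\]
This proves the bound for $\widehat\mu_a$. For $d=1$, use $\widehat\tau=\frac12\{\widehat\mu_1(1)-\widehat\mu_1(0)-\widehat\mu_0(1)+\widehat\mu_0(0)\}$. Its error is at most the average of the two $\ell_1$ errors. \qed

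\end{document}
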